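\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black,urlcolor=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\service}{\mathtt{service}}
\newcommand{\delay}{\mathtt{delay}}
\newcommand{\aug}{\mathtt{aug}}
\newcommand{\nxt}{\operatorname{next}}
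\newcommand{\pa}{\operatorname{par}}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\newcommand{\Augment}{\textup{\textsc{Augment}}}

\title{Online Multi-Level Aggregation from One Sample:\\
Constant Guarantees on Every Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online multi-level aggregation, requests with deadlines or delay costs arrive at the vertices of a weighted tree and are cleared by buying rooted subtrees.
Known competitive ratios grow with the depth or the size of the tree.
We show that a single sample removes this dependence.
Suppose that requests arrive in independent batches, whose distributions are unknown and may vary arbitrarily over time.
Given arbitrary offline solutions to two independent samples, our deterministic algorithm pays in expectation at most $11$ times the expected cost of one such solution.
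Given one sample, our randomized algorithm pays in expectation at most $33$ times the expected optimum.
For an adversarial instance in which each request is disclosed in advance with probability $p$, the same algorithm is $(33/p)$-competitive.
All bounds hold for every tree and all nondecreasing delay functions, and a further factor of $3$ suffices for polynomial running time.
The algorithms fix the service time of each request on arrival, and we prove that the order $1/p$ is optimal among algorithms with this property.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many systems save money by letting requests wait until they can share a service.
Examples include the acknowledgment of packets~\cite{dooly2001tcp}, the replenishment of inventories~\cite{buchbinder2008jrp}, and the collection of control messages in a network~\cite{khanna2002control}.
When the shared resources form a hierarchy, the right time to use one of them depends on when all resources above it will next be used.
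An online policy has to coordinate these times without knowing the future requests.

The \emph{multi-level aggregation problem} (MLAP) captures this difficulty~\cite{bienkowski2020mlap}.
Requests arrive at the vertices of a rooted tree with vertex weights.
A service buys a rooted subtree and clears the requests waiting in it.
The goal is to minimize the weight bought plus the delay costs of the requests.
Deadlines are a special case of delay costs.

On a path with deadlines, the optimal competitive ratio is $4$ for deterministic algorithms~\cite{bienkowski2021new}, and Lu~\cite{lu2026line} showed that it is $e$ for randomized algorithms.
On trees of depth $D$, ratio $O(D)$ was obtained by Buchbinder et al.~\cite{buchbinder2017depth} for deadlines and by Ahmadian et al.~\cite{ahmadian2026dual} for delays.
Other guarantees are logarithmic in the number of vertices~\cite{azar2020beyond} or linear in the caterpillar dimension~\cite{turoczy2025memory}.
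Mari et al.~\cite{mari2024online} obtained a constant ratio of expectations on every tree, for linear delays and Poisson arrivals with known, fixed rates.
See also~\cite{lu2026stochastic} for recent work on stochastic aggregation.
Fixed rates allow an algorithm to use periodic schedules.
These are not available when demand has bursts and quiet seasons on many time scales.

Advice offers another route to better guarantees.
Lu~\cite{lu2026line} uses an offline solution as advice on the path, and asks for guarantees on broader classes of trees that are not governed by depth alone.
The experiments there follow Bamas et al.~\cite{bamas2020primaldual}: a fraction of the instance is resampled, and the advice is computed from the result.
At the highest noise level, the advice solves an instance that is independent of the real one.
We show that advice of this kind is already enough for a constant ratio on all trees, provided that two independent copies are used.

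\begin{table}[t]
\centering
\caption{Summary of results. The upper bounds hold for every tree and all delay functions. Here $\alpha$ is the approximation ratio of the offline solver.}
\label{tab:results}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Input & Advice & Method & Guarantee\\
\midrule
Independent batches & Solutions to two samples & Deterministic & Ratio $11\alpha$\\
Independent batches & One sample & Randomized & Ratio $33\alpha$\\
Adversarial & Random $p$-fraction & Randomized & Ratio $33\alpha/p$\\
Adversarial & Random $p$-fraction & Any committing algorithm & Ratio $\ge(1+p)/(2p)$\\
\bottomrule
\end{tabular}
\end{table}

Our input model allows any sequence of independent batches.
For example, the set of requests released at each time may have its own arbitrary distribution, with arbitrary correlations among the locations and delay functions within that set.
The algorithm never learns these distributions.
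We first give a deterministic algorithm whose advice consists of solutions to two samples.
We then give a randomized algorithm that needs only one sample.
Finally, we apply it to adversarial instances of which a random fraction is known in advance, and prove a lower bound of the same order for algorithms that commit to service times on arrival.
Table~\ref{tab:results} lists the guarantees.
To our knowledge, they are the first constant ratios on general trees for nonstationary arrivals.
We do not settle whether a constant ratio is possible on adversarial inputs without advice.

The algorithms follow the sample-and-augment paradigm~\cite{gupta2004boosted,garg2008stochastic}: they buy a solution for sampled demand and extend it when real demand arrives.
Online algorithms with a sample have been studied for selection, network design, and covering~\cite{kaplan2020competitive,argue2022learning,gupta2024eyes}.
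For MLAP, one optimal solution can overfit its sample so badly that the extensions cost an unbounded factor, even on a single vertex.
We overcome this by overlaying two solutions.
The idea of grouping inputs by the probability that one trained solution fails on them comes from the analysis of majority votes by Aden-Ali et al.~\cite{adenali2024majority}.
In our setting, a solution may have any number of services and may deliberately leave sampled requests waiting.
We prove a bound that allows both, and then give an augmentation to which this bound applies at each vertex separately.
As a result, no loss accumulates along a root path.

Section~\ref{sec:preliminaries} introduces the model and the augmentation procedure, and Section~\ref{sec:augmentation} bounds its cost.
Sections~\ref{sec:deterministic} and~\ref{sec:randomized} give the deterministic and randomized algorithms.
Section~\ref{sec:adversarial} treats adversarial instances.
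Section~\ref{sec:polytime} discusses running time, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Multi-Level Aggregation}
\label{subsec:model}
We are given a rooted tree with vertex set $V$ and weights $w_v>0$.
The parent of $v$ is $\pa(v)$, and the \emph{root path} of $v$ includes both $v$ and the root.
Time ranges over $[T]=\{1,\ldots,T\}$; none of our ratios depends on $T$.
A request is a triple $(\tau,v,h)$ consisting of a release time, a vertex, and a nondecreasing delay function $h:\{\tau,\ldots,T+1\}\to[0,\infty]$ with $h(\tau)=0$ and $h(T+1)=\infty$.
The whole triple is revealed at time $\tau$, before the service at that time.
A deadline $d$ corresponds to $h(t)=0$ for $t\le d$ and $h(t)=\infty$ otherwise.

A \emph{schedule} is a family $X=(X_v)_{v\in V}$ of subsets of $[T]$ with $X_v\subseteq X_{\pa(v)}$ for every non-root vertex $v$.
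The set $X_v$ lists the times at which $v$ is served.
Let $\nxt_v^X(\tau)$ be the first element of $X_v\cup\{T+1\}$ that is at least $\tau$.
For an instance $I$, that is, a finite multiset of requests, define
$$
\service(X)=\sum_{v\in V}w_v|X_v|,
\qquad
\delay(X)=\sum_{(\tau,v,h)\in I}h\bigl(\nxt_v^X(\tau)\bigr).
$$
Their sum is $\cost(X)$, and $X$ is \emph{feasible} for $I$ if this sum is finite.
We write $\OPT(I)$ for the minimum cost.
Removing requests cannot increase $\OPT$.

It is convenient to split delay costs into separate penalties.
For a request $(\tau,v,h)$ and each $d\ge\tau$ with $h(d)<\infty$, create an \emph{item} $x$ with
$$
v_x=v,\qquad W_x=\{\tau,\ldots,d\},\qquad \pi_x=h(d+1)-h(d).
$$
We call $W_x$ its window and $\pi_x$ its penalty; more generally, a \emph{window} is any nonempty interval of $[T]$.
A schedule $X$ \emph{misses} $x$ if $X_{v_x}\cap W_x=\varnothing$.
Then $\delay(X)$ is the total penalty of the missed items.
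We use the convention $\infty\cdot0=0$.

\subsection{Advice}
\label{subsec:advice}
A \emph{batch} is a finite, possibly empty, multiset of requests with a common release time.
In the \emph{independent-arrival model}, the instance $I$ consists of independent random batches $B_1,\ldots,B_n$.
Their distributions are arbitrary and are assumed, for simplicity, to have countable support.
Different batches may have the same release time.
We denote the distribution of $(B_1,\ldots,B_n)$ by $\cD$.
A \emph{sample} is a list of $n$ batches drawn from $\cD$ independently of $I$.

Let $\Solve$ be any rule that maps every instance to a feasible schedule.
It is \emph{$\alpha$-approximate} if its cost is always at most $\alpha$ times the optimum.
Our advice is either a sample or the output of $\Solve$ on samples.
In contrast to~\cite{lu2026line}, the advice is available at the start and need not be feasible for the real instance.

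\subsection{Performance Guarantees}
\label{subsec:performance}
In the independent-arrival model, an algorithm $\cA$ has \emph{ratio} $c$ if $\E[\cost(\cA)]\le c\,\E[\OPT(I)]$ for every tree and every $\cD$.
The expectations include the instance, the advice, and the random choices of $\cA$.
No additive term is allowed.

An algorithm is \emph{committing} if, at the release time of each request, it irrevocably schedules a service for that request.
This property lets a provider quote a delivery time as soon as an order is placed.

\subsection{The \textmd{\textsc{Augment}} Algorithm}
\label{subsec:augment}
Our algorithms start from a schedule $P$, called the \emph{plan}.
Consider a batch $b$ released at time $\tau$ and a set $F\subseteq V$.
Define times $t_v(F)$ from the root downward by
\begin{equation}
\label{eq:times}
t_v(F)=
\begin{cases}
t_{\pa(v)}(F),& v\in F,\\
\nxt_v^P(\tau),& v\notin F,
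\end{cases}
\end{equation}
where $t_{\pa(v)}(F)$ means $\tau$ if $v$ is the root.
Thus, a vertex of $F$ joins the next service of its parent.
Since $P_v\subseteq P_{\pa(v)}$, induction gives
\begin{equation}
\label{eq:earlier}
\tau\le t_v(F)\le\nxt_v^P(\tau)\qquad\text{for all }v\in V.
\end{equation}
The \emph{augmentation cost} of $b$ is
\begin{equation}
\label{eq:aug}
\aug(b,P)=\min_{F\subseteq V}\Bigl\{\sum_{v\in F}w_v+\sum_{(\tau,v,h)\in b}h\bigl(t_v(F)\bigr)\Bigr\},
\end{equation}
and $\aug(\varnothing,P)=0$.
It is finite because $F=V$ serves the batch immediately.

\begin{algorithm}[h]
\caption{$\Augment(P)$}
\label{alg:augment}
\begin{algorithmic}[1]
\State Schedule all services of $P$.
\For{each batch $b$, at its release time}
    \State Find a set $F$ attaining the minimum in~\eqref{eq:aug}.
    \State For every $v\in F$ with $t_v(F)\le T$, schedule $v$ at time $t_v(F)$.
\EndFor
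\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:augment} always evaluates~\eqref{eq:aug} with the original plan.
By~\eqref{eq:times}, a vertex is scheduled only together with its parent, so the output is a schedule.
By~\eqref{eq:earlier}, nothing is scheduled in the past.
The algorithm is committing, and its cost is at most
\begin{equation}
\label{eq:total}
\service(P)+\sum_{i=1}^n\aug(B_i,P).
\end{equation}

\section{The Cost of Augmentation}
\label{sec:augmentation}
This section bounds the second term of~\eqref{eq:total}.
We begin with the service times of a single vertex, and then pass to the whole tree.

\subsection{A Bound on Missed Windows}
\label{subsec:windows}
Consider a set of times computed from a sample.
It may be much more likely to meet a window when that window occurs in the sample than it is in general.
The next lemma limits the number of such windows, weighted by a power of the probability of missing them.

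\begin{lemma}
\label{lem:windows}
Let $Y_1,\ldots,Y_n$ be independent discrete random variables, and let $Z\subseteq[T]$ be a random set that may depend on them.
Let $A$ be a set of pairs $a=(i,y)$ with $\mu_a=\Prb[Y_i=y]>0$.
Each $a\in A$ has a fixed window $W_a$, and $q_a=\Prb[Z\cap W_a=\varnothing]$.
Suppose that
\begin{equation}
\label{eq:sensitive}
\Prb[Z\cap W_a=\varnothing\mid Y_i=y]\le\frac{q_a}{11}
\qquad\text{for every }a=(i,y)\in A.
\end{equation}
Then
$$
\sum_{a\in A}\mu_aq_a^{2}\le9\,\E|Z|
\qquad\text{and}\qquad
\sum_{a\in A}\mu_aq_a^{3/2}\le10\,\E|Z|.
$$
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$, and put
$$
A_\theta=\{a\in A:q_a>\theta\},\qquad
M=\sum_{a\in A_\theta}\mu_a,\qquad
Q(\theta)=\sum_{a\in A_\theta}\mu_aq_a.
$$
Note that $M\le Q(\theta)/\theta$ and $Q(\theta)\le n$.
For $U\subseteq[T]$, define
$$
f(U)=\sum_{a\in A_\theta}\mu_a\one[U\cap W_a=\varnothing],
\qquad
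g(U)=\sum_{a=(i,y)\in A_\theta}\one[Y_i=y]\,\one[U\cap W_a=\varnothing].
$$
The definition of $q_a$ and assumption~\eqref{eq:sensitive} give
\begin{equation}
\label{eq:fg}
\E[f(Z)]=Q(\theta),\qquad \E[g(Z)]\le Q(\theta)/11.
\end{equation}
For a fixed set $U$, the variable $g(U)$ is a sum of $n$ independent indicators, whose means $p_1,\ldots,p_n$ sum to $f(U)$.
Hence
\begin{equation}
\label{eq:mgf}
\E\bigl[11^{-g(U)}\bigr]=\prod_{i=1}^n\Bigl(1-\frac{10}{11}p_i\Bigr)\le\exp\Bigl(-\frac{10}{11}f(U)\Bigr).
\end{equation}

We next round $Z$ to a member of a small fixed family.
Give the boundary between times $t$ and $t+1$ a mass equal to the sum of $\mu_a$ over all $a\in A_\theta$ whose window contains exactly one of these two times.
The total mass is at most $2M$.
Scan the boundaries from left to right, and cut at a boundary whenever the mass accumulated since the previous cut, including the current boundary, exceeds $1$.
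This partitions $[T]$ into $N\le1+2M$ intervals, which we call cells.
The boundaries strictly inside a cell have total mass at most $1$.

Let $\bar Z$ be the union of the cells that meet $Z$.
There are at most $|Z|$ such cells.
A window that avoids $Z$ but meets $\bar Z$ contains part, but not all, of one of these cells.
It therefore contributes to a boundary strictly inside that cell.
It follows that
\begin{equation}
\label{eq:rounding}
f(\bar Z)\ge f(Z)-|Z|,\qquad g(\bar Z)\le g(Z).
\end{equation}

Set $\rho=\theta/20$.
For a union $U$ of cells, let $c(U)$ be the number of its cells, and consider the sum over all such unions
$$
\Psi=\sum_U\rho^{c(U)}\exp\Bigl(\frac{10}{11}f(U)\Bigr)11^{-g(U)}.
$$
By~\eqref{eq:mgf}, $\E[\Psi]\le(1+\rho)^N$.
Jensen's inequality then yields
$$
\E[\ln\Psi]\le\rho N\le\frac1{20}+\frac{Q(\theta)}{10}.
$$
On the other hand, keeping only the term $U=\bar Z$ and using~\eqref{eq:rounding} gives
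$$
\ln\Psi\ge\frac{10}{11}\bigl(f(Z)-|Z|\bigr)-g(Z)\ln11-|Z|\ln\frac{20}{\theta}.
$$
Taking expectations and applying~\eqref{eq:fg}, we obtain
\begin{equation}
\label{eq:additive}
\Bigl(\frac{10-\ln11}{11}-\frac1{10}\Bigr)Q(\theta)
\le\Bigl(\frac{10}{11}+\ln\frac{20}{\theta}\Bigr)\E|Z|+\frac1{20}.
\end{equation}

The additive term can be removed.
Take $L$ independent copies of $(Y_1,\ldots,Y_n,Z)$, place them and their windows in disjoint blocks of $[LT]$, and take the union of the $L$ random sets.
This system also satisfies~\eqref{eq:sensitive}, while $Q(\theta)$ and $\E|Z|$ are multiplied by $L$.
Apply~\eqref{eq:additive} to it, divide by $L$, and let $L\to\infty$.
The coefficient on the left exceeds $0.591$, and $10/11+\ln20<3.905$.
Therefore
\begin{equation}
\label{eq:tail}
Q(\theta)\le\frac{3.905+\ln(1/\theta)}{0.591}\,\E|Z|.
\end{equation}

Finally, for $\gamma>0$, we have $q_a^\gamma=\int_0^{q_a}\gamma\theta^{\gamma-1}\,d\theta$ and $\int_0^1\gamma\theta^{\gamma-1}\ln(1/\theta)\,d\theta=1/\gamma$.
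By~\eqref{eq:tail},
$$
\sum_{a\in A}\mu_aq_a^{1+\gamma}
=\int_0^1\gamma\theta^{\gamma-1}Q(\theta)\,d\theta
\le\frac{3.905+1/\gamma}{0.591}\,\E|Z|.
$$
The last factor is less than $9$ for $\gamma=1$ and less than $10$ for $\gamma=1/2$.
\end{proof}

\subsection{From Windows to Trees}
\label{subsec:trees}
A schedule for a sample need not satisfy~\eqref{eq:sensitive} for every item, because it may prefer to pay the penalty.
We therefore divide the root path of each item into two parts.
A failure of the plan on the upper part is rare enough that we can pay the penalty too.
A failure on the lower part is repaired by buying vertices, and Lemma~\ref{lem:windows} pays for the repair.

\begin{lemma}
\label{lem:augmentation}
Let $Y_1,\ldots,Y_n$ be independent random batches, and let $X=\Solve(Y_1,\ldots,Y_n)$.
For a vertex $u$ and a window $W$, write $q_u(W)=\Prb[X_u\cap W=\varnothing]$.
Let $(\beta,c)$ be either $(2,9)$ or $(3/2,10)$, and let $P$ be a random plan satisfying
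\begin{equation}
\label{eq:amplified}
\Prb[P_u\cap W=\varnothing]\le q_u(W)^\beta
\qquad\text{for all }u\text{ and }W.
\end{equation}
Then
$$
\sum_{i=1}^n\sum_b\Prb[Y_i=b]\;\E[\aug(b,P)]
\le c\,\E[\service(X)]+11\,\E[\delay(X)].
$$
\end{lemma}

\begin{proof}
Fix a pair $a=(i,b)$ with $b\ne\varnothing$ and $\mu_a=\Prb[Y_i=b]>0$, and let $\tau$ be the release time of $b$.
We construct a particular set $F_a$ to use in~\eqref{eq:aug}.
The construction may depend on the distribution, since it is used only to bound the minimum.

For an item $x$ of $b$, let
$$
\eta_{a,x}=\Prb[X\text{ misses }x\mid Y_i=b].
$$
Then
\begin{equation}
\label{eq:delayX}
\E[\delay(X)]=\sum_a\mu_a\sum_x\pi_x\eta_{a,x}.
\end{equation}
For a vertex $u$ on the root path of $v_x$, call $x$ \emph{sensitive at $u$} if $q_u(W_x)>11\eta_{a,x}$.
The sets $X_u$ shrink along a root path, so $q_u(W_x)$ is nondecreasing along it.
Hence the vertices at which $x$ is sensitive form a possibly empty final segment of the path.

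If some item of $b$ is sensitive at $u$, let $W_{a,u}$ be the shortest window among such items.
All windows of $b$ start at $\tau$, so $W_{a,u}$ is contained in the window of every item sensitive at $u$.
Note that $W_{a,u}$ is not random.
Define
$$
F_a=\{u\in V:W_{a,u}\text{ is defined and }P_u\cap W_{a,u}=\varnothing\}.
$$

We first bound the delay.
Fix an item $x$ of $b$ with $W_x=\{\tau,\ldots,d\}$.
Its penalty is paid in~\eqref{eq:aug} exactly when $t_{v_x}(F_a)>d$.
For every vertex $u$ at which $x$ is sensitive, we claim that
\begin{equation}
\label{eq:propagate}
t_{\pa(u)}(F_a)\le d\quad\Longrightarrow\quad t_u(F_a)\le d.
\end{equation}
If $u\in F_a$, the two times are equal.
If $u\notin F_a$, then $P_u$ meets $W_{a,u}\subseteq W_x$, so $t_u(F_a)=\nxt_u^P(\tau)\le d$.
This proves~\eqref{eq:propagate}.

If $x$ is sensitive on its entire root path, then $\tau\le d$ and~\eqref{eq:propagate} show that its penalty is never paid.
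Otherwise, let $z$ be the lowest vertex on the path at which $x$ is not sensitive.
When $P_z$ meets $W_x$, inequality~\eqref{eq:earlier} gives $t_z(F_a)\le d$, and~\eqref{eq:propagate} again shows that the penalty is not paid.
The probability of paying it is therefore at most
$$
\Prb[P_z\cap W_x=\varnothing]\le q_z(W_x)\le11\eta_{a,x}.
$$
If $\pi_x=\infty$, this probability is zero because $X$ is feasible.
Multiplying by $\mu_a\pi_x$, summing, and using~\eqref{eq:delayX} bounds the total contribution of delay by $11\,\E[\delay(X)]$.

We now bound the weight of the sets $F_a$.
Fix a vertex $u$, and let $A$ consist of the pairs $a=(i,b)$ for which $W_{a,u}$ is defined.
For such a pair, choose an item $x$ sensitive at $u$ with $W_x=W_{a,u}$.
Since $X_{v_x}\subseteq X_u$,
$$
\Prb[X_u\cap W_{a,u}=\varnothing\mid Y_i=b]\le\eta_{a,x}<\frac{q_u(W_{a,u})}{11}.
$$
Thus Lemma~\ref{lem:windows} applies with $Z=X_u$.
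Together with~\eqref{eq:amplified}, it gives
$$
\sum_a\mu_a\Prb[u\in F_a]\le\sum_{a\in A}\mu_aq_u(W_{a,u})^\beta\le c\,\E|X_u|.
$$
Multiplying by $w_u$ and summing over $u$ bounds the total contribution of the sets $F_a$ by $c\,\E[\service(X)]$.
\end{proof}

\section{Learning-Augmented Deterministic Algorithms}
\label{sec:deterministic}
Our deterministic algorithm receives two advice schedules, obtained by applying $\Solve$ to two independent samples.
It does not need to see the samples or know how the schedules were computed.
It overlays the two schedules and augments the result, as stated in Algorithm~\ref{alg:two}.

\begin{algorithm}[h]
\caption{Deterministic algorithm with two advice schedules}
\label{alg:two}
\begin{algorithmic}[1]
\Require Schedules $X^1=\Solve(S^1)$ and $X^2=\Solve(S^2)$ for independent samples $S^1,S^2$
\State Set $P_v\gets X^1_v\cup X^2_v$ for every $v\in V$.
\State Run $\Augment(P)$.
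\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:two}
For every tree, every independent-arrival distribution, and every rule $\Solve$, Algorithm~\ref{alg:two} has expected cost at most $11\,\E[\cost(X^1)]$, where $X^1$ is evaluated on its own sample.
In particular, its ratio is at most $11\alpha$ if $\Solve$ is $\alpha$-approximate.
\end{theorem}

\begin{proof}
The schedules $X^1$ and $X^2$ are independent and identically distributed, so
$$
\Prb[P_u\cap W=\varnothing]=\Prb[X^1_u\cap W=\varnothing]^2.
$$
Hence Lemma~\ref{lem:augmentation} applies to the batches of $S^1$ with $(\beta,c)=(2,9)$.
Each real batch $B_i$ is independent of $P$ and is distributed as the $i$th batch of $S^1$.
Therefore
\begin{align*}
\sum_{i=1}^n\E[\aug(B_i,P)]
&=\sum_{i=1}^n\sum_b\Prb[B_i=b]\,\E[\aug(b,P)]\\
&\le9\,\E[\service(X^1)]+11\,\E[\delay(X^1)].
\end{align*}
Moreover, $\E[\service(P)]\le2\,\E[\service(X^1)]$.
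Substituting both bounds into~\eqref{eq:total} proves the first claim.
The second follows because $S^1$ and $I$ have the same distribution.
\end{proof}

\begin{remark}
\label{rem:one}
Running $\Augment$ on one optimal advice schedule has unbounded ratio.
Take a single vertex of weight $1$, an integer $m\ge1$, and put $k=2^m$ and $L=(m+1)(k+1)$.
All requests have deadlines and form separate batches.
Two requests, with windows $[1,L]$ and $[L+1,L+k+1]$, are always present.
For $j\in[k]$, group $j$ has $m$ potential requests with windows $[(m+1)j+\ell,\,L+j]$, $\ell\in[m]$.
Each is present independently with probability $1/2$.
The optimum is always $2$, as services at times $L$ and $L+1$ show.

With probability at least $1-1/e$, some group $j$ is absent from the sample.
In that case, the times $(m+1)j$ and $L+j+1$ form an optimal schedule for the sample, and this schedule misses every window of group $j$.
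If $\Solve$ returns it, then $\Augment$ serves each real request of that group at its own release time.
The expected cost is at least $(1-1/e)m/2$.
\end{remark}

\begin{remark}
\label{rem:robust}
Protection against wrong advice can be added by a standard switching argument (compare~\cite{mahdian2012online}), although the resulting algorithm is not committing.
Let $\cA$ be one of our algorithms, let $\cB$ be any $r$-competitive algorithm, and fix $\lambda\in(0,1]$.
Let $a(t)$ be the cost of the services of $\cA$ up to time $t$ plus the penalties of its missed items ending by time $t$.
Define $b(t)$ likewise for $\cB$.
At time $t$, follow $\cA$ if $\lambda a(t)\le b(t)$, and follow $\cB$ otherwise.
To follow an algorithm, perform the union of its services since it was last followed.

An item ending at time $t$ is then missed only if the algorithm followed at time $t$ misses it.
The total cost is thus at most $a(t_{\cA})+b(t_{\cB})$, where $t_{\cA}$ and $t_{\cB}$ are the last times at which the two algorithms are followed.
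By the switching rule, this is at most both $(1+\lambda)\cost(\cA)$ and $(1+1/\lambda)r\,\OPT(I)$.
\end{remark}

\section{Learning-Augmented Randomized Algorithms}
\label{sec:randomized}
We next reduce the advice to one sample.
Algorithm~\ref{alg:one} splits the sample at random into three parts and solves each part separately.
The parts are not independent, because a batch placed in one of them is absent from the others.
The following lemma shows that they are still close enough to independent for Lemma~\ref{lem:augmentation}.
Its one-batch case is an instance of the inequality of Carlen, Lieb, and Loss for permanents~\cite{carlen2006permanents}; we include a direct proof.

\begin{algorithm}[h]
\caption{Randomized algorithm with one sample}
\label{alg:one}
\begin{algorithmic}[1]
\Require A sample $S=(S_1,\ldots,S_n)$
\State Give each index $i\in[n]$ an independent uniform color from $\{1,2,3\}$.
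\For{$j=1,2,3$}
    \State Set $Y^j_i\gets S_i$ if $i$ has color $j$, and $Y^j_i\gets\varnothing$ otherwise.
    \State $X^j\gets\Solve(Y^j_1,\ldots,Y^j_n)$
\EndFor
\State Set $P_v\gets X^1_v\cup X^2_v\cup X^3_v$ for every $v\in V$.
\State Run $\Augment(P)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:split}
Write $Y^j=(Y^j_1,\ldots,Y^j_n)$.
For all bounded nonnegative functions $f_1,f_2,f_3$,
$$
\E\Bigl[\prod_{j=1}^3f_j(Y^j)\Bigr]\le\prod_{j=1}^3\E\bigl[f_j(Y^j)^2\bigr]^{1/2}.
$$
\end{lemma}

\begin{proof}
For real numbers $x,y,z$,
$$
(x^2+2)(y^2+2)-3\Bigl(1+\frac{(x+y)^2}{2}\Bigr)=(xy-1)^2+\frac{(x-y)^2}{2}\ge0.
$$
The Cauchy--Schwarz inequality gives $\bigl(1+(x+y)^2/2\bigr)(z^2+2)\ge(x+y+z)^2$.
Combining the two inequalities,
\begin{equation}
\label{eq:three}
\frac{x+y+z}{3}\le\Bigl(\frac{x^2+2}{3}\cdot\frac{y^2+2}{3}\cdot\frac{z^2+2}{3}\Bigr)^{1/2}.
\end{equation}

Suppose first that $n=1$.
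By continuity and scaling, we may assume that $f_j(\varnothing)=1$ for all $j$.
Put $m_j=\E[f_j(S_1)]$.
The left-hand side of the lemma is $(m_1+m_2+m_3)/3$, while
$$
\E\bigl[f_j(Y^j)^2\bigr]=\frac{\E[f_j(S_1)^2]+2}{3}\ge\frac{m_j^2+2}{3}.
$$
The claim follows from~\eqref{eq:three}.

For $n>1$, observe that the triples $(Y^1_i,Y^2_i,Y^3_i)$ are independent across $i$.
Condition on the first $n-1$ triples and apply the case $n=1$ to the last one.
This bounds the left-hand side by $\E\bigl[\prod_jg_j(Y^j_1,\ldots,Y^j_{n-1})\bigr]$, where
$$
g_j(y_1,\ldots,y_{n-1})=\E\bigl[f_j(y_1,\ldots,y_{n-1},Y^j_n)^2\bigr]^{1/2}.
$$
The induction hypothesis applied to $g_1,g_2,g_3$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:one}
If $\Solve$ is $\alpha$-approximate, then Algorithm~\ref{alg:one} has ratio at most $33\alpha$ for every tree and every independent-arrival distribution.
\end{theorem}

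\begin{proof}
The lists $Y^1,Y^2,Y^3$ have the same distribution, and each consists of independent batches.
Fix a vertex $u$ and a window $W$.
Let $f(y)$ be the indicator that the schedule $\Solve(y)$ does not serve $u$ during $W$.
Since $f^2=f$, Lemma~\ref{lem:split} gives
$$
\Prb[P_u\cap W=\varnothing]=\E\bigl[f(Y^1)f(Y^2)f(Y^3)\bigr]\le\Prb[X^1_u\cap W=\varnothing]^{3/2}.
$$
Thus Lemma~\ref{lem:augmentation} applies to $Y^1$ with $(\beta,c)=(3/2,10)$.
For every nonempty batch $b$, we have $\Prb[S_i=b]=3\,\Prb[Y^1_i=b]$.
Consequently,
\begin{equation}
\label{eq:one-sample}
\sum_{i=1}^n\sum_b\Prb[S_i=b]\,\E[\aug(b,P)]
\le30\,\E[\service(X^1)]+33\,\E[\delay(X^1)].
\end{equation}
Each real batch $B_i$ is distributed as $S_i$ and is independent of $P$.
The left-hand side of~\eqref{eq:one-sample} therefore equals $\sum_i\E[\aug(B_i,P)]$.
Since $\E[\service(P)]\le3\,\E[\service(X^1)]$, the bound~\eqref{eq:total} shows that the expected cost is at most $33\,\E[\cost(X^1)]$.
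Finally, $Y^1$ is a subinstance of $S$, so
$$
\E[\cost(X^1)]\le\alpha\,\E[\OPT(S)]=\alpha\,\E[\OPT(I)].
$$
This proves the theorem.
\end{proof}

\section{Adversarial Instances with a Sample}
\label{sec:adversarial}
We now drop all assumptions on the instance.
An oblivious adversary fixes requests $r_1,\ldots,r_n$.
Before the first time step, each request is disclosed to the algorithm independently with probability $p\in(0,1]$.
All $n$ requests then arrive online and must be served.
An algorithm is $c$-competitive in this model if its expected cost is at most $c\,\OPT(I)$ for every instance $I$.

\subsection{An Upper Bound}
We run Algorithm~\ref{alg:one} with the disclosed requests as its sample, treating every request as a separate batch.
This requires knowledge of neither $p$ nor $n$, because the colors of empty batches have no effect.

\begin{theorem}
\label{thm:adversarial}
If $\Solve$ is $\alpha$-approximate, this algorithm is $(33\alpha/p)$-competitive on every tree.
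\end{theorem}

\begin{proof}
Let $S_i=\{r_i\}$ if $r_i$ is disclosed, and $S_i=\varnothing$ otherwise.
These batches are independent, so~\eqref{eq:one-sample} holds.
Its left-hand side is $p\sum_i\E[\aug(\{r_i\},P)]$.
By~\eqref{eq:total}, the expected cost is at most
$$
3\,\E[\service(X^1)]+\frac{30\,\E[\service(X^1)]+33\,\E[\delay(X^1)]}{p}
\le\frac{33}{p}\,\E[\cost(X^1)].
$$
The schedule $X^1$ is $\alpha$-approximate for a subinstance of $I$, so its cost is at most $\alpha\,\OPT(I)$.
\end{proof}

\subsection{A Matching Lower Bound for Committing Algorithms}
The dependence on $p$ cannot be improved without postponing decisions.

\begin{theorem}
\label{thm:lower}
Every randomized committing algorithm has competitive ratio at least $(1+p)/(2p)$ in this model, even for deadlines on a single vertex.
\end{theorem}

\begin{proof}
Let the vertex have weight $1$, and put $T=2^n-1$ and $W_1=[T]$.
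For $j<n$, delete the first time from $W_j$, split the rest into two intervals of equal length, and let $W_{j+1}$ be one of them, chosen uniformly at random.
Request $r_j$ is released at the first time of $W_j$ and has its deadline at the last.
The release times are strictly increasing, and the windows are nested.
In particular, the optimum is $1$.

Let $t_j\in W_j$ be the time to which the algorithm commits when $r_j$ is released.
For $j<n$, none of $r_{j+1},\ldots,r_n$ is disclosed with probability $(1-p)^{n-j}$.
Conditional on this event and on everything the algorithm knows when it chooses $t_j$, both choices of $W_{j+1}$ are equally likely.
Hence
$$
\Prb[t_j\in W_j\setminus W_{j+1}]\ge\tfrac12(1-p)^{n-j}.
$$
The sets $W_1\setminus W_2,\ldots,W_{n-1}\setminus W_n,W_n$ are pairwise disjoint, and $t_n\in W_n$.
The expected number of services is therefore at least
$$
1+\frac12\sum_{j=1}^{n-1}(1-p)^{n-j}.
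$$
The same bound holds for some fixed instance in the support of the distribution.
As $n\to\infty$, it tends to $1+(1-p)/(2p)=(1+p)/(2p)$.
\end{proof}

\begin{remark}
With $p=0$, the proof gives expected cost at least $(n+1)/2$ even when the distribution of the instance is known.
Thus, for committing algorithms, independence cannot be dropped from Theorems~\ref{thm:two} and~\ref{thm:one}, however many samples are available.
\end{remark}

\section{Polynomial-Time Implementation}
\label{sec:polytime}
Our algorithms need two subroutines: the minimization in~\eqref{eq:aug} and the offline rule $\Solve$.
We assume that each delay function is given by a table or by a deadline.

The minimization is a dynamic program on the tree.
Fix a batch with release time $\tau$, put $s_v=\nxt_v^P(\tau)$, and let $H_v(t)$ be the sum of $h(t)$ over its requests at $v$.
Let $G(v,t)$ be the least contribution of the subtree of $v$ to~\eqref{eq:aug} when the parent of $v$ has time $t$.
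By~\eqref{eq:times},
$$
G(v,t)=\min\Bigl\{w_v+H_v(t)+\sum_{u:\,\pa(u)=v}G(u,t),\ \ H_v(s_v)+\sum_{u:\,\pa(u)=v}G(u,s_v)\Bigr\}.
$$
The answer is the value at the root with $t=\tau$.
The only relevant values of $t$ are $\tau$ and the times $s_u$ of the ancestors $u$ of $v$.
There are thus $O(|V|^2)$ states, and the recurrence takes $O(|V|^2)$ operations in addition to the evaluations of $H_v$.

For deadlines, a polynomial-time $2$-approximate solver is known~\cite{bienkowski2021new}.
For completeness, we give a solver for general delays.
It is a simple primal-dual argument in the spirit of Levi, Roundy, and Shmoys~\cite{levi2006primal}, and we do not claim it as new.

\begin{lemma}
\label{lem:offline}
Offline MLAP has a polynomial-time $3$-approximation algorithm.
\end{lemma}

\begin{proof}
Each vertex $u$ keeps a set $Q_u$, initially empty, and a balance, initially zero.
Process the items of positive penalty in nonincreasing order of release time.
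Let $x$ be the current item and $\tau$ its release time.
While $x$ has unspent penalty and some vertex $u$ on the root path of $v_x$ has $Q_u\cap W_x=\varnothing$, transfer penalty from $x$ to the balance of $u$.
Whenever that balance reaches $w_u$, add $\tau$ to $Q_u$ and reset the balance to zero.
Let $\Lambda$ be the total amount transferred.

Consider a reset of $u$ that adds time $\tau$.
Every item that paid $u$ before this reset has its window in $[\tau,T]$.
Every item that pays $u$ afterward is released by time $\tau$ and avoids $\tau$, so its window ends before $\tau$.
Hence the items whose windows contain any fixed time pay at most $w_u$ to $u$ in total.
In an optimal schedule, charge the payments of each missed item to its penalty, and those of every other item to a service that meets it.
That service contains the item's whole root path.
It follows that $\Lambda\le\OPT$.

Now define a schedule from the root downward.
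At the root, let $X_u=Q_u$.
At any other vertex, for each $t\in Q_u$, put into $X_u$ the largest element of $X_{\pa(u)}$ that is at most $t$ and the smallest that is at least $t$, whenever they exist.
Then $\service(X)\le2\sum_uw_u|Q_u|\le2\Lambda$.
A window that meets both $Q_u$ and $X_{\pa(u)}$ also meets $X_u$.
The window of an item with unspent penalty meets $Q_u$ at every vertex of its root path, so $X$ does not miss that item.
Thus $\delay(X)\le\Lambda$, and $\cost(X)\le3\,\OPT$.
\end{proof}

Consequently, Theorems~\ref{thm:two}, \ref{thm:one}, and~\ref{thm:adversarial} hold in polynomial time with $\alpha=3$ for general delays and $\alpha=2$ for deadlines.
Without a restriction on running time, they hold with $\alpha=1$.

\section{Conclusions}
\label{sec:conclusion}
We have shown that one sample makes multi-level aggregation constant-competitive on every tree when batches are independent.
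For adversarial instances, advance knowledge of a random constant fraction of the requests has the same effect.
In both cases, any offline solver can be used as a black box, and service times can be promised on arrival.
Among algorithms that make such promises, the tradeoff between the sampling rate and the competitive ratio is $\Theta(1/p)$.

Two questions remain.
One is the best dependence on $p$ for algorithms that may postpone their decisions, since Theorem~\ref{thm:lower} does not apply to them.
The other is whether a constant ratio is possible without any advice.
Our results restrict how a negative answer could be proved: a hard distribution cannot consist of independent batches, and it must become easy once a random constant fraction of its requests is revealed.

\end{document}
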